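\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hassumption}{Hardness Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{\operatorname{thr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ete}[2]{#1^{\mathsf{e2e}\text{-}#2}}
\newcommand{\Flin}{\mathcal{F}_{d,\mathrm{lin}}}
\newcommand{\FTM}{\mathcal{F}_{\mathsf{TM},S}}
\newcommand{\rd}{\mathsf{read}}

\title{A Short Proof of Hardness for Learning with\\ Latent Autoregressive Chain of Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the prompt-to-answer map of an iterated linear threshold when its chain of thought is hidden. Joshi et al.\ (2025) proved that this is computationally hard by simulating threshold circuits with a single weight vector. Their simulation pads the circuit recursively, and a later one by Magen, Joshi and Vardi (2026) schedules the gates along a Sidon set. We give a proof that needs neither device. The gates are evaluated at equally spaced times, and the value of the $j$th gate is written $j$ times. Correctness then comes down to one telescoping sum. A circuit with $s$ gates, of any depth and with arbitrary real weights, is simulated in exactly $s^2$ steps.
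\end{abstract}

\section{Introduction}

An autoregressive model answers a prompt by applying one next-token generator many times. \citet{joshi2025} showed that seeing the intermediate tokens during training can decide whether learning is tractable. For linear threshold generators, learning from full chains of thought reduces to linear programming, while learning from final answers is at least as hard as learning constant-depth threshold circuits. This hardness result, their Theorem~4.4, is the subject of the present paper.

The difficulty in proving it is \textbf{time invariance}. The weight that the generator gives to a token depends only on how far back the token lies, whereas each wire of a circuit has a weight of its own. Earlier proofs write each gate value once and arrange for different wires to span different distances. \citet{joshi2025} do so with a recursion over the layers of the circuit. \citet{magen2026}, whose proof is the simplest we know of, use the Sidon sets of \citet{erdos1941}.

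We let different wires span the same distance, and tell them apart by \textbf{repetition}. A value written $i$ times in a row is multiplied by a sum of $i$ consecutive weights. The prefix sums of a block of weights can be prescribed freely, so one block serves all wires of the same length. There is then no schedule to construct. The whole proof takes about a page and invokes no outside result.

We first fix the model (Section~\ref{sec:setting}), and then state the hardness theorem and the simulation behind it (Section~\ref{sec:linear}), with complete proofs in Appendix~\ref{app:linear}. \citet{joshi2025} do not label one theorem as the main one. We take it to be the hardness theorem, since it establishes the computational gap and rests on their most involved construction. Their other headline result, universality, already has a short proof. For completeness we also prove it directly (Section~\ref{sec:universal}), before comparing our argument with earlier ones (Section~\ref{sec:discussion}).

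\section{Time-Invariant Generation and Threshold Circuits}\label{sec:setting}

We use the model of \citet{joshi2025}. A \emph{generator} over a finite alphabet $\Sigma$ is a map $f:\Sigma^*\to\Sigma$. From a prompt $x$ it produces the tokens $z_t=f(xz_1\cdots z_{t-1})$ for $t\in[T]=\{1,\dots,T\}$. These form the \emph{chain of thought} (CoT), and the answer is $\ete{f}{T}(x)=z_T$. For a class $\mathcal F$ of generators, let $\ete{\mathcal F}{T}=\{\ete{f}{T}:f\in\mathcal F\}$.

\paragraph{Learning.} Prompts are drawn independently from an unknown distribution $\mathcal D$ and continued by an unknown $f_*\in\mathcal F$. An \emph{end-to-end} ($\mathsf{e2e}$) learner sees each prompt with its answer, and a $\mathsf{CoT}$ learner sees each prompt with its entire chain. For every $\mathcal D$ and $f_*$, the learner must, with probability at least $1-\delta$, return a predictor $h$ with
\[
\Pr_{x\sim\mathcal D}\big[h(x)\ne\ete{f_*}{T}(x)\big]\le\eps .
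\]
The predictor may lie outside $\ete{\mathcal F}{T}$. As usual, a polynomial-time learner must return a predictor that can be evaluated in polynomial time.

\paragraph{Linear Thresholds.} Let $\thr(r)=\mathbf 1[r\ge0]$. The $k$th token from the end of a string $z$ is denoted $z[-k]$ and is said to have \emph{lag} $k$. We index weights by lag. The class $\Flin$ consists of the generators over $\{0,1\}$ given by
\[
f_{w,b}(z)=\thr\Big(b+\sum_{k=1}^{\min(d,|z|)}w_k\,z[-k]\Big),\qquad w\in\R^d,\ b\in\R .
\]
We write $f_w$ for $f_{w,0}$.

\paragraph{Threshold Circuits.} List the gates of a size-$s$ threshold circuit $C$ in topological order. On input $x\in\{0,1\}^n$ their values are
\begin{equation}\label{eq:circuit}
y_j=\thr\Big(\ell_j(x)+\sum_{i<j}a_{i,j}\,y_i\Big)\quad(j\in[s]),\qquad C(x)=y_s,
\end{equation}
where each $\ell_j$ is an affine function and each $a_{i,j}$ is real. We set $a_{i,j}=0$ for absent wires and whenever $1\le i<j\le s$ fails. A smaller circuit can be brought to size $s$ by prepending unused gates.

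\section{Hardness for Autoregressive Linear Thresholds}\label{sec:linear}

The assumption is the one made by \citet{joshi2025}. It follows from standard cryptographic assumptions \citep{kearns1994}.

\begin{hassumption}\label{ass:tc}
For some constant $L$ and polynomial $p$, no $\poly(n)$-time algorithm PAC-learns the $n$-input threshold circuits of depth $L$ and size $p(n)$, even with constant parameters $\eps<1/2$ and $\delta<1$.
\end{hassumption}

\begin{theorem}[Theorem 4.4 of \citealp{joshi2025}]\label{thm:hard}
If Hardness Assumption~\ref{ass:tc} holds, then $\ete{\Flin}{T}$ cannot be $\mathsf{e2e}$-learned over $\{0,1\}^n$ in time $\poly(d,T,n)$. This holds for improper learners and for all constants $\eps<1/2$ and $\delta<1$.
\end{theorem}

All the work is in the following simulation.

\begin{lemma}\label{lem:sim}
For $n,s\ge1$, let $T=s^2$ and $d=(n+2)T-1$, and encode $x\in\{0,1\}^n$ as
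\[
\phi(x)=1\,0^{T-1}\;x_n\,0^{T-1}\;\cdots\;x_2\,0^{T-1}\;x_1\,0^{T-1}\ \in\{0,1\}^{(n+1)T}.
\]
For every threshold circuit $C$ with $n$ inputs and $s$ gates, some $w\in\R^d$ satisfies $\ete{f_w}{T}(\phi(x))=C(x)$ for all $x\in\{0,1\}^n$.
\end{lemma}

This contains Lemma~4.5 of \citet{joshi2025} with its stated bounds. At depth $L$, that lemma allows prompt length and generation length $(s+2)^L(n+1)$, and dimension twice that. Our parameters are within these bounds because $s^2\le(s+2)^L$. (For $L=1$ the circuit is a single gate.) A tighter packing of the prompt also gives the bounds of \citet[Theorem~2]{magen2026}; see Table~\ref{tab:compare} and Remark~\ref{rem:pack}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
 & Steps at which gates are evaluated & $T$ & $d$\\
\hline
\citet{joshi2025} & defined recursively by layer & $(s+2)^L(n+1)$ & $2(s+2)^L(n+1)$\\
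\citet{magen2026} & an Erd\H{o}s--Tur\'an Sidon set & $O(s^2)$ & $O(ns+s^2)$\\
\hline
Lemma~\ref{lem:sim} & $1,\ s+1,\ 2s+1,\ \dots$ & $s^2$ & $(n+2)s^2$\\
Remark~\ref{rem:pack} & $1,\ s+1,\ 2s+1,\ \dots$ & $s^2$ & $ns+4s^2$\\
\hline
\end{tabular}
\caption{Upper bounds for simulating a circuit with $n$ inputs, $s$ gates and depth $L$.}
\label{tab:compare}
\end{table}

\subsection{Proof Sketch of Lemma~\ref{lem:sim}}

Cut the chain of thought into $s$ rows of length $s$. We make it a staircase, shown here for $s=4$:
\[
\begin{matrix}
y_1&0&0&0\\
y_2&y_2&0&0\\
y_3&y_3&y_3&0\\
y_4&y_4&y_4&y_4
\end{matrix}
\]
Whenever a new row begins, the row above it lies under the same four weights. Take the first three of them, from left to right, to be
\[
a_{1,2},\qquad a_{2,3}-a_{1,2},\qquad a_{3,4}-a_{2,3}.
\]
The single copy of $y_1$ then gets weight $a_{1,2}$, the two copies of $y_2$ together get $a_{2,3}$, and the three copies of $y_3$ together get $a_{3,4}$. The weights lying $r$ rows back handle the wires from $i$ to $i+r$ in the same way. So the first token of each row can evaluate its gate.

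The fourth weight, at lag one, meets a zero whenever a row begins. We may therefore make it large and use it to copy a value along the row. Finally, the bits of the prompt are $T$ positions apart, so each of them meets a fresh weight at every step. They supply the term $\ell_j(x)$ at the start of row $j$, and at the other steps they supply a bias that selects between copying and writing zero.

\section{A Direct Proof of Universality}\label{sec:universal}

We recall the universal class of \citet{joshi2025}. Let $\mathcal A=\{0,1,\square\}$, where $\square$ is the blank. An $S$-state Turing machine is a table $\tau:[S]\times\mathcal A\to[S]\times\{0,1\}\times\{-1,0,1\}$ giving the new state, the symbol written and the move. It starts in state $1$, with its input $\omega$ on cells $1,\dots,|\omega|$ of a two-way tape and its head on cell $|\omega|+1$. Its output $g_{\tau,T}(\omega)$ is the symbol written at step $T$.

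The token alphabet is $\Sigma=[S]\times\mathcal A\times\{-1,0,1\}$. View the token $(\sigma,\alpha,\mu)$ as the instruction ``write $\alpha$, move by $\mu$, enter state $\sigma$''. Execute a string $z\in\Sigma^*$ on a blank tape, starting in state $1$ at cell $0$, and let $\rd(z)$ be the resulting state and scanned symbol. This is their read-tape subroutine, since the head position is the sum of the moves and a cell holds the last symbol written to it. The class $\FTM$ consists of the generators $f_\tau=\tau\circ\rd$. The prompt $\mathsf{Pre}(\omega)$ is $(1,\square,1)(1,\omega_1,1)\cdots(1,\omega_{|\omega|},1)$, and $\mathsf{Post}(\sigma,\alpha,\mu)=\alpha$.

\begin{theorem}[cf.\ Theorem 6.1 of \citealp{joshi2025}]\label{thm:univ}
Let $T\ge S$. Then $g_{\tau,T}=\mathsf{Post}\circ\ete{f_\tau}{T}\circ\mathsf{Pre}$ for every table $\tau$. Any rule that returns a generator in $\FTM$ consistent with the observed chains $\mathsf{CoT}$-learns $\ete{\FTM}{T}$ from
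\[
m=\big\lceil\eps^{-1}\big(3S\ln2+\ln(1/\delta)\big)\big\rceil
\]
examples. On prompts of length at most $n$, such a rule can be run in time $\poly(n,T,1/\eps,\log(1/\delta))$.
\end{theorem}

The proof, in Appendix~\ref{app:univ}, keeps their simulation and their table-filling learner. It applies the usual Occam argument \citep{blumer1987} to sets of table entries instead of tables, which replaces their $S\log S$ by $S$. This is a minor change, and we claim no novelty for the rate; see \citet{hanneke2026} and \citet{li2026} for sample bounds for general classes.

\section{Discussion and Future Directions}\label{sec:discussion}

\paragraph{Relationship to Earlier Simulations.} Evaluating a circuit gate by gate along a chain of thought goes back to \citet{malach2024}, who allows new weights at every step. From \citet{joshi2025} we take the reduction from learning circuits, and the leading $1$ in the prompt that acts as a clock by meeting large negative weights. Placing the input bits so that their wires have distinct lags is also part of the construction of \citet{magen2026}. A more efficient simulation for the special case of depth two is due to \citet{joshi2026}.

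The closest precedent we know for repeated tokens is the VC-dimension lower bound of \citet{doron2026}. They store certain bits in two adjacent positions, cancel unwanted terms with opposite weights, and avoid interference by a choice of residues modulo $63$. Our contribution is to let the number of copies encode the index of the gate, so that wire weights become prefix sums.

\paragraph{Relationship to Sidon Sets.} If gate $j$ is written only at step $t_j$, then giving every wire its own weight requires the differences $t_j-t_i$ to be distinct. Thus the steps must form a Sidon set. A greedy choice gives $T=O(s^3)$, which suffices for hardness but does not recover the original lemma at depth two. To reach $O(s^2)$, \citet{magen2026} use the Erd\H{o}s--Tur\'an construction, which is built from squares modulo a prime. Repetition removes the distinctness requirement on the gates, and with it the choice of a prime, the construction of the set and the proof of the Sidon property. The cost is one extra line in the induction, for copying. Their method does have an advantage: it also covers real-valued activations such as ReLU, while our copying step relies on thresholding.

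\paragraph{Further Open Questions.} Is there an equally short staircase simulation for real-valued activations? \citet{magen2026} prove that $T=\Omega(s^2)$ under a structural assumption on the simulation. Can some other encoding of the gate values use fewer steps while keeping $d$ polynomial?

\appendix

\section{Proofs from Section~\ref{sec:linear}}\label{app:linear}

We deduce the theorem from the lemma, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that such a learner exists. Take $L$ and $p$ from Hardness Assumption~\ref{ass:tc}, and take $\phi,T,d$ from Lemma~\ref{lem:sim} with $s=p(n)$. Given examples $(x,C(x))$ of an unknown circuit of depth $L$ and size $s$, run the learner on the examples $(\phi(x),C(x))$. By the lemma, these are labeled by a member of $\ete{\Flin}{T}$. If the learner returns $h$, output $h\circ\phi$. Its error on the original distribution equals the error of $h$ on the encoded one. Since $d$, $T$ and the time to compute $\phi$ are polynomial in $n$, this learns $C$ in polynomial time with the same $\eps$ and $\delta$, a contradiction.
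\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Write $C$ as in \eqref{eq:circuit}. Write each step $t\in[T]$ as $t=(j-1)s+c$, with \emph{row} $j\in[s]$ and \emph{column} $c\in[s]$. We will arrange that the generated tokens are
\begin{equation}\label{eq:stair}
z_t=\begin{cases}y_j&\text{if }c\le j,\\ 0&\text{if }c>j.\end{cases}
\end{equation}
The case $j=c=s$ then gives $z_T=y_s=C(x)$.

\medskip\noindent\textbf{The weights.}
Every positive integer has a unique expression $rs+1-e$ with $r\ge1$ and $e\in[s]$. Define
\[
\Delta_{rs+1-e}=a_{e,\,e+r}-a_{e-1,\,e-1+r},\qquad
B=1+\sum_{k=1}^{T-1}|\Delta_k|,\qquad
\beta_t(x)=\begin{cases}\ell_j(x)&\text{if }c=1,\\ -B&\text{if }1<c\le j,\\ -3B&\text{if }c>j.\end{cases}
\]
Call the leading $1$ of the prompt $x_{n+1}$, so that each $\beta_t$ is a linear form in $x_1,\dots,x_{n+1}$. Set
\begin{align*}
w_k&=\Delta_k+2B\cdot\mathbf 1[k=1]&&(1\le k<T),\\
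w_{qT+t-1}&=\text{the coefficient of $x_q$ in $\beta_t$}&&(q\in[n+1],\ t\in[T]).
\end{align*}
By division with remainder, this assigns each of $w_1,\dots,w_d$ exactly once. At step $t$, the bit $x_q$ has lag $qT+t-1$ and the generated tokens have lags below $T$. Hence, with the convention $z_0=0$,
\begin{equation}\label{eq:rec}
z_t=\thr\big(\beta_t(x)+2Bz_{t-1}+R_t\big),\qquad\text{where }R_t=\sum_{k=1}^{t-1}\Delta_kz_{t-k}\ \text{ and }\ |R_t|<B.
\end{equation}

\medskip\noindent\textbf{The induction.}
Assume that \eqref{eq:stair} holds at all steps before $t$.
\begin{itemize}
\item If $c>j$, the argument of $\thr$ in \eqref{eq:rec} is less than $-3B+2B+B=0$, so $z_t=0$.
\item If $1<c\le j$, the argument is $(2z_{t-1}-1)B+R_t$, so $z_t=z_{t-1}=y_j$.
\item If $c=1$, then $z_{t-1}=0$: either $t=1$, or step $t-1$ is in row $j-1$ and column $s>j-1$. Consider an earlier row $i=j-r$. Its token in column $e$ has lag $rs+1-e$, and equals $y_i$ for $e\le i$ and $0$ otherwise. The contribution of this row to $R_t$ is therefore
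\[
y_i\sum_{e=1}^{i}\big(a_{e,\,e+r}-a_{e-1,\,e-1+r}\big)=y_i\,(a_{i,j}-a_{0,r})=a_{i,j}\,y_i .
\]
Thus $z_t=\thr\big(\ell_j(x)+\sum_{i<j}a_{i,j}y_i\big)=y_j$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Dimension $O(ns+s^2)$]\label{rem:pack}
This refinement is not needed for Theorem~\ref{thm:hard}. The inputs matter only at the starts of rows, so $s$ of them can share one block of the prompt. Let $g=\lceil n/s\rceil$, and index the input bits by distinct pairs $(u,v)$ with $u\in[g]$ and $0\le v<s$. Use the prompt of length $(g+2)T$ that begins with $1$, has input $(u,v)$ at lag $uT+v$, and is zero elsewhere.

At the start of row $j$, input $(u,v)$ has lag $us^2+(j-1)s+v$, which determines $(u,j,v)$. Give this lag the coefficient of that input in $\ell_j$. Increase $B$ by the sum of the absolute values of all these coefficients. With this $B$, define $w_1,\dots,w_{T-1}$ as before, give lag $(g+2)T+t-1$ the constant term of $\beta_t$, and set all other weights to zero.

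Throughout generation the inputs have lags in $[T,(g+2)T)$. So \eqref{eq:rec} is unchanged when $c=1$. When $c>1$, the inputs add a term to $R_t$, and the total still has absolute value below $B$. The same induction applies, with $T=s^2$ and $d=(g+3)T-1<ns+4s^2$.
\end{remark}

\section{Proof of Theorem~\ref{thm:univ}}\label{app:univ}

\paragraph{Expressivity.} Executing $\mathsf{Pre}(\omega)$ produces the initial configuration of the machine. Appending the instruction $\tau(\rd(z))$ to a string $z$ performs one step of the machine. So the $T$th generated token is the machine's $T$th instruction, whose symbol is $g_{\tau,T}(\omega)$.

\paragraph{Runtime.} Fix the target table $\tau_*$. For a prompt $x$, let $E(x)\subseteq[S]\times\mathcal A$ be the set of entries that $f_{\tau_*}$ consults in its $T$ steps. By induction on the step, $f_\tau$ reproduces the target's chain on $x$ exactly when $\tau=\tau_*$ on $E(x)$. Applying $\rd$ to the prefix before each generated token reveals $E(x)$, and the tokens themselves reveal $\tau_*$ on it. Given the chains for prompts $x^{(1)},\dots,x^{(m)}$, we obtain a consistent table by recording these values on $U=\bigcup_iE(x^{(i)})$ and filling the other entries arbitrarily. This takes time $\poly(n,T,m)$, which is of the claimed form because $S\le T$.

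\paragraph{Sample Complexity.} A consistent generator can err on $x$ only if $E(x)\not\subseteq U$. Call a set $V\subseteq[S]\times\mathcal A$ \emph{bad} if $\Pr_{x\sim\mathcal D}[E(x)\not\subseteq V]>\eps$. For a fixed bad $V$, the event $U=V$ requires $E(x^{(i)})\subseteq V$ for every $i$, and so has probability at most $e^{-\eps m}$. There are $2^{3S}$ sets $V$. Hence $U$ is bad with probability at most $2^{3S}e^{-\eps m}\le\delta$. \qed

\end{document}
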